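\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Noisy Sampling of Isotropically Bandlimited Signals in High Dimensions: The Optimal Error with Subexponentially Many Cosets or a Moderate Frame Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process with constant spectrum on a $d$-dimensional ball is sampled in white noise at $u$ times the Landau rate and reconstructed linearly. The smallest possible error variance is determined in the limit $d\to\infty$, for every fixed rate and signal-to-noise ratio, in two classes of sampling sets. The first consists of all unions of $e^{o(d)}$ translates of a lattice. The second consists of all sets, periodic or not, whose normalized upper frame bound is $\exp(o(d^{1/3}))$. In both classes the optimum is given by the Marchenko--Pastur law, and random translates of a random lattice attain it. At the Landau rate, the limiting error decays as the inverse square root of the signal-to-noise ratio, whereas in one dimension it decays as the inverse. The same method sharpens Landau's density condition in high dimensions: sets with dimension-independent frame bounds $A$ and $B$ and minimum distance much larger than $d^{5/6}$ must satisfy $1+\sqrt A\le\sqrt u\le\sqrt B-1$.
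\end{abstract}

\section{Introduction}

A signal whose spectrum is confined to a ball can be recovered from its samples on a lattice when the dual lattice packs that ball \cite{petersen}. Agrell and Cs\'ebfalvi \cite{agrell}, building on \cite{kunsch}, studied lower rates. For a process of unit variance and constant spectrum, sampled at $u$ times the Landau rate \cite{landau}, they showed that the error variance is at least $\max\{0,1-u\}$. A lattice meets this bound exactly when its dual gives a packing or a covering. For $d\ge2$, the Landau rate itself lies strictly between these two regimes.

The gap can be closed by multicoset sampling, that is, by using many translates of a lattice \cite{venkataramani}. The reconstruction may then be badly conditioned, so general sampling patterns must be compared in the presence of noise. At signal-to-noise ratio (SNR) $\gamma$ there are two benchmarks. The first is the elementary lower bound
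\begin{equation}\label{eq:eps0}
\eps_0(u,\gamma)\triangleq\max\Big\{\frac1{1+u\gamma},\;1-\frac{u\gamma}{1+\gamma}\Big\},
\end{equation}
which tends to the bound of \cite{agrell} as $\gamma\to\infty$. The second is the larger value
\begin{equation}\label{eq:mp}
\eps_*(u,\gamma)\triangleq\frac{\sqrt{(1+\gamma u-\gamma)^2+4\gamma}-(1+\gamma u-\gamma)}{2\gamma},
\end{equation}
which is the error of a large random measurement matrix \cite{marchenko,tse}. Nordio \emph{et al.} \cite{nordio} showed that random sampling of a cubic spectrum leads to \eqref{eq:mp} as $d\to\infty$. For the cube this is avoidable, since a cubic lattice attains \eqref{eq:eps0} for every $u\ge1$.

For the ball, some loss is known to be necessary. Wan \cite{wan} and Ortega-Cerd\`a \cite{ortega} proved that balls in dimension $d\ge2$ have no Riesz basis of exponentials. The resulting trade-off between density and stability is studied in \cite{huang,redundancy,lp}. In particular, \cite{lp} finds the exponential order in $d$ of the required density for a range of condition numbers exponentially close to $1$. These results do not say where between \eqref{eq:eps0} and \eqref{eq:mp} the optimum lies at a fixed rate.

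In this paper, it is shown that \eqref{eq:mp} is the optimum as $d\to\infty$, for all fixed $u$ and $\gamma$, in two large classes of sampling sets. The first contains every union of $e^{o(d)}$ translates of a lattice, with no stability assumption. The second contains every set whose upper frame bound is $\exp(o(d^{1/3}))$, with no structural assumption. Within these classes, no design is asymptotically better than a random one. For well-separated sets with dimension-independent frame bounds, it is also shown that these bounds must enclose the whole Marchenko--Pastur interval. To our knowledge, both converse results are new.

The proofs use the fact that translating the spectrum does not change the performance of a sampling set. This symmetry is also the basis of the arguments in \cite{kozma,wan}. Here it is combined with a size-bias coupling, of the kind used in Poisson approximation \cite{barbour}. The coupling shows that a frequency inside the band suffers at least as much interference as a frequency chosen independently of the band.

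\section{Definitions and problem statement}

The bandwidth is normalized so that the spectrum is the closed unit ball $\Delta\subset\R^d$. The Landau density is $D\triangleq\vol\Delta/(2\pi)^d$. A \emph{sampling set} is a nonempty set $X\subset\R^d$ with a bounded number of points per unit cube.

A zero-mean stationary process with unit variance and constant spectrum on $\Delta$ is observed on $X$. Each sample is disturbed by noise of variance $1/\gamma$, uncorrelated with the process and with the other noise terms. Let $\eps_t$ be the error variance of the best linear estimate at the point $t$. With $Q\triangleq[-P/2,P/2]^d$, the rate and the average error are
\begin{equation}\label{eq:defs}
u(X)\triangleq\limsup_{P\to\infty}\frac{|X\cap Q|}{DP^d},\qquad
\eps(X,\gamma)\triangleq\liminf_{P\to\infty}\frac1{P^d}\int_Q\eps_t\,dt.
\end{equation}

Let $PW$ be the space of square-integrable functions with spectrum in $\Delta$. Let $k_t\in PW$ be the unit vector with $\ip{k_t}{g}=g(t)/\sqrt D$ for all $g\in PW$, and put $\cT\triangleq\sum_{x\in X}k_xk_x^*$. The \emph{frame bounds} $A(X)$ and $B(X)$ are the best constants in
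\begin{equation}\label{eq:frame}
A(X)\|g\|^2\le\ip{g}{\cT g}=\frac1D\sum_{x\in X}|g(x)|^2\le B(X)\|g\|^2,\qquad g\in PW.
\end{equation}
Taking $g=k_x$ shows that $B(X)\ge1$.

For a bounded operator $V$ and a vector $w$,
\begin{equation}\label{eq:ridge}
\min_c\big(\|w-Vc\|^2+\|c\|^2/\gamma\big)=\ip{w}{(I+\gamma VV^*)^{-1}w},
\end{equation}
and the minimum is attained at $c=\gamma V^*(I+\gamma VV^*)^{-1}w$. Since $\ip{k_t}{k_{t'}}$ is the covariance of the process, it follows that
\begin{equation}\label{eq:pointwise}
\eps_t=\ip{k_t}{(I+\gamma\cT)^{-1}k_t}.
\end{equation}

The problem is to minimize $\eps(X,\gamma)$ subject to $u(X)\le u$. We will use that $\eps_*$ in \eqref{eq:mp} lies in $(0,1)$ and is the only positive root of
\begin{equation}\label{eq:fixed}
1-\eps=\gamma\eps\,(u-1+\eps).
\end{equation}
Unless stated otherwise, $o(\cdot)$ refers to $d\to\infty$ with $u$ and $\gamma$ fixed.

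\section{The reconstruction error}

We first express the error in terms of finite matrices. A \emph{model} consists of a lattice $\Gamma\subset\R^d$ of frequencies, points $x_m\in\R^d$, and square-summable amplitudes $a_m$. Each frequency $\lambda\in\Gamma$ has the column vector
\[
v_\lambda\triangleq\big(a_me^{\ii\lambda\cdot x_m}\big)_m,\qquad\text{with}\quad\|v_\lambda\|^2=\kappa\triangleq\sum_m|a_m|^2 .
\]
For a finite set $S\subset\Gamma$, let $V_S$ be the matrix with columns $v_\lambda$, $\lambda\in S$. Put $T_S\triangleq V_S^*V_S$ and $G_S\triangleq V_SV_S^*$.

Let $S(\theta)\triangleq\Gamma\cap(\theta+\Delta)$, and note that $T_{S(\theta)}$ is $\Gamma$-periodic in $\theta$. For $\theta$ uniform modulo $\Gamma$, define
\begin{equation}\label{eq:model}
N\triangleq\E|S(\theta)|=\frac{\vol\Delta}{\vol(\R^d/\Gamma)},\qquad
\hat\eps\triangleq\frac1N\,\E\tr\big(I+\gamma T_{S(\theta)}\big)^{-1}.
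\end{equation}

\begin{lemma}\label{lem:model}
(i) Let $X$ be the union of $M$ distinct translates $x_m+\Lambda$ of a lattice. Let $\Gamma$ be the dual of $\Lambda$ scaled by $2\pi$, and let $a_m=N^{-1/2}$. Then $u(X)=\kappa=M/N$, $\eps(X,\gamma)=\hat\eps$, and $B(X)\le\sup_\theta\|T_{S(\theta)}\|$.

(ii) Let $X=\{t_m\}$ be any sampling set. For $P>d$, put $r=1-\sqrt{d/P}$. There is a model with $\Gamma=(2\pi/(rP))\Z^d$, $x_m=rt_m$, $N=Dr^dP^d$, and $N|a_m|^2\le1$, such that
\begin{equation}\label{eq:modelframe}
A(X)I\preceq T_{S(\theta)}\preceq B(X)I\quad\text{for all }\theta.
\end{equation}
Moreover, as $P\to\infty$ with $d$ fixed,
\begin{equation}\label{eq:approx}
\sum_m\big|N|a_m|^2-1_Q(t_m)\big|=o(N),\qquad
\hat\eps\le\frac1{P^d}\int_Q\eps_t\,dt+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
(i) Represent $g\in PW$ by the vectors $(\hat g(\lambda-\theta))_{\lambda\in S(\theta)}$. By Parseval's identity on $\R^d/\Gamma$, the operator $\cT$ becomes multiplication by $T_{S(\theta)}$, and $k_t$ becomes a constant multiple of $(e^{-\ii(\lambda-\theta)\cdot t})_\lambda$. Averaging \eqref{eq:pointwise} over a period of $t$ removes the off-diagonal terms and leaves \eqref{eq:model}.

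(ii) Fix a Schwartz function $\phi\ge0$ on $\R$ with integral $1$ and spectrum in $[-1,1]$. Convolve $1_{[-P/2,P/2]}$ with $P^{-1/2}\phi(P^{-1/2}\,\cdot)$. The result is nonnegative and integrable, with spectrum in $[-P^{-1/2},P^{-1/2}]$. Such a function equals $|h_1|^2$ for some $h_1\in L^2(\R)$ with spectrum in the same interval \cite[Sec.~7.5]{boas}.

Let $h$ be the $d$-fold tensor product of $h_1$. Its spectrum lies in $(1-r)\Delta$, and the translates of $|h|^2$ by $P\Z^d$ sum to $1$. The $L^1$ norm of $|h|^2-1_Q$ is $o(P^d)$, both for Lebesgue measure and for counting measure on $X$. Put $a_m=h(t_m)/\sqrt{DP^d}$. This gives the first part of \eqref{eq:approx}.

The functions $P^{-d/2}h(t)e^{\ii r(\lambda-\theta)\cdot t}$, $\lambda\in S(\theta)$, are orthonormal and belong to $PW$. They define an isometry $J$ with $J^*\cT J=T_{S(\theta)}$, which proves \eqref{eq:modelframe}. In the identity $\ip{k}{C^{-1}k}=\max_g(2\,\mathrm{Re}\ip kg-\ip g{Cg})$, take $C=I+\gamma\cT$ and restrict $g$ to the range of $J$. This yields
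\[
(I+\gamma\cT)^{-1}\succeq J(I+\gamma T_{S(\theta)})^{-1}J^*.
\]
Hence, by \eqref{eq:pointwise},
\[
D\int_Q\eps_t\,dt\ge\tr\big[(I+\gamma T_{S(\theta)})^{-1}J^*1_QJ\big]
\ge\tr(I+\gamma T_{S(\theta)})^{-1}-\frac{|S(\theta)|}{P^d}\int_{\R^d\setminus Q}|h|^2 .
\]
Averaging over $\theta$ completes the proof.
\end{IEEEproof}

\begin{example}
For a lattice, $M=1$ and $T_{S(\theta)}$ has at most one nonzero eigenvalue, $u|S(\theta)|$. As $\gamma\to\infty$, \eqref{eq:model} tends to $1-u\,\Prob(S(\theta)\ne\varnothing)$, which is \cite[Th.~1]{agrell}. If $\Gamma$ packs $\Delta$, then $|S(\theta)|\le1$ almost surely and $\hat\eps=1/(1+u\gamma)$. Thus uniform sampling attains \eqref{eq:eps0} when $d=1$ and $u\ge1$. The two terms in \eqref{eq:eps0} follow from Jensen's inequality for the eigenvalues of $T_{S(\theta)}$ and $G_{S(\theta)}$, respectively.
\end{example}

\section{Shifting the spectrum}\label{sec:shift}

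Fix a model with $d\ge4$, and parameters $0<\rho\le1/10$ and $\rho\le\delta\le1$. Put
\[
\eta\triangleq e^{-d\rho^2/8},\qquad\tau\triangleq5d\rho^2\delta .
\]
Under $\Prob$, let $z$ be uniform on a fundamental cell of $\Gamma$, and let $\xi$ and $\xi'$ be uniform on the sphere of radius $\rho$, independently of $z$. Define
\[
S\triangleq S(z+\xi),\qquad S'\triangleq\{\mu\in\Gamma:\|\mu-z-\xi'\|^2\le1-10\rho^2\delta\}.
\]
We take $\xi'=\xi$ under $\Prob$, so that
\begin{equation}\label{eq:deficit}
S'\subseteq S,\qquad\E|S\setminus S'|\le\tau N .
\end{equation}
Further, let
\[
p_\lambda(z)\triangleq\Prob(\lambda\in S\mid z),\qquad
\bar G\triangleq\E[G_S\mid z]=\sum_\lambda p_\lambda(z)v_\lambda v_\lambda^* .
\]

A second probability measure $\Prob^*$ selects one frequency $\lambda$ in the band. It is defined by
\[
\E^*F(z,\xi,\lambda)\triangleq\frac1N\,\E\sum_{\lambda\in S}F(z,\xi,\lambda).
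\]
Under $\Prob^*$, the vector $\omega\triangleq\lambda-z-\xi$ is uniform in $\Delta$ and independent of $\xi$.

Let $n$ be the unit vector in the direction of $\lambda-z$. Given $(z,\lambda)$, the law of $\xi$ is invariant under rotations about $n$. Hence $\xi=\alpha n+\sqrt{\rho^2-\alpha^2}\,w$, where $w$ is a uniform unit vector orthogonal to $n$ and independent of $\alpha$. Draw $\alpha'$ independently, distributed as one coordinate of a uniform point on the sphere of radius $\rho$. Under $\Prob^*$ we put
\[
\xi'\triangleq\alpha'n+\sqrt{\rho^2-\alpha'^2}\,w .
\]
Then $\xi'$ is uniform on that sphere and independent of $(z,\lambda)$. Consequently, every bounded operator $Z$ that depends only on $(z,\xi')$ satisfies
\begin{equation}\label{eq:indep}
\E^*\ip{v_\lambda}{Zv_\lambda}=\frac1N\,\E\tr(Z\bar G).
\end{equation}
The aim is to show that $S\setminus\{\lambda\}$ essentially contains the independent set $S'$. The members of $L\triangleq S'\setminus S$ will be called \emph{lost}.

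\begin{lemma}\label{lem:coupling}
There is an event $\cG$ with $\Prob^*(\cG)\ge1-4\eta$ on which
\begin{equation}\label{eq:shell}
1\le\|\lambda-z\|^2\le1+2\rho^2,\qquad p_\lambda(z)\le\eta,\qquad\lambda\notin S',
\end{equation}
and every lost frequency $\mu$ satisfies $(\mu-z)\cdot n<-\delta$.
\end{lemma}

\begin{IEEEproof}
Let $\cG$ be the event that
\[
\|\omega+\xi\|\ge1,\qquad\omega\cdot\xi\le\rho^2/2,\qquad|\alpha'|<\rho^2/2 .
\]
Each of the first two conditions fails only when $\omega$ lies in a certain ball of radius $\sqrt{1-\rho^2/4}$, which has probability at most $\eta$. A coordinate of a uniform unit vector exceeds $s\ge0$ with probability at most $e^{-ds^2/2}$ \cite[Lemma~2.2]{ball}. The third condition therefore fails with probability at most $2\eta$.

The first part of \eqref{eq:shell} follows from $\lambda-z=\omega+\xi$. Put $\ell=\|\lambda-z\|\ge1$. If $\|\zeta\|=\rho$ and $\lambda\in S(z+\zeta)$, then
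\[
\zeta\cdot n\ge\frac{\ell^2-1+\rho^2}{2\ell}\ge\frac{\rho^2}2 .
\]
This gives $p_\lambda(z)\le\eta$, $\lambda\notin S'$, and $\alpha\ge\rho^2/2$. Also, $\alpha=\xi\cdot(\omega+\xi)/\ell\le3\rho^2/2$. Thus
\[
\xi-\xi'=(\alpha-\alpha')n+\beta w,\qquad0\le\alpha-\alpha'\le2\rho^2,\qquad|\beta|\le9\rho^3/4 .
\]
Let $\mu\in S'$ satisfy $(\mu-z)\cdot n\ge-\delta$. Since $\|\mu-z\|\le1.1$ and $\rho\le\delta$,
\[
\|\mu-z-\xi\|^2=\|\mu-z-\xi'\|^2-2(\mu-z)\cdot(\xi-\xi')\le1-10\rho^2\delta+4\rho^2\delta+5\rho^3\le1 .
\]
Hence $\mu\in S$.
\end{IEEEproof}

The next two lemmas control the lost frequencies, one for each class of sampling sets. The first uses the fact that a cap of a slightly enlarged ball fits inside a unit ball.

\begin{lemma}\label{lem:cap}
Let $\delta=2\rho$ and suppose that $\|T_{S(\theta)}\|\le B$ for all $\theta$. If $Z$ depends only on $(z,\xi')$ and $\|Z\|\le C$, then
\[
\E^*\Big[1_\cG\sum_{\mu\in L}|\ip{v_\mu}{Zv_\lambda}|^2\Big]\le\eta B\kappa C^2 .
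\]
\end{lemma}

\begin{IEEEproof}
Fix $z$, $\xi'$, and $\mu\in S'$, and let $f$ be the unit vector in the direction of $z-\mu$. Suppose that $\mu$ is lost on $\cG$. By Lemma~\ref{lem:coupling}, $\lambda$ then satisfies \eqref{eq:shell} and $(\lambda-z)\cdot f\ge2\rho/1.1\ge\sqrt2\rho$. It follows that
\[
\|\lambda-z-\sqrt2\rho f\|^2\le1+2\rho^2-4\rho^2+2\rho^2=1 .
\]
All such $\lambda$ thus belong to the single set $S(z+\sqrt2\rho f)$. The sum of $p_\lambda(z)|\ip{Z^*v_\mu}{v_\lambda}|^2$ over them is therefore at most $\eta B\kappa C^2$. Now sum over $\mu\in S'$, take the expectation under $\Prob$, and divide by $N\ge\E|S'|$.
\end{IEEEproof}

The second lemma says that two lattice points in a random ball almost never subtend a distinctly obtuse angle at its center, unless $N$ is exponentially large. It is an exponential, Euclidean counterpart of Talagrand's positivity principle for spin glasses \cite{talagrand}.

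\begin{lemma}\label{lem:far}
Let $\Gamma$ be any lattice, let $\theta$ be uniform modulo $\Gamma$, and let $0<t<1$. The probability that $S(\theta)$ contains two points at squared distance at least $2+2t$ is at most $6\sqrt d\,Ne^{-dt^2/12}$.
\end{lemma}

\begin{IEEEproof}
Call such a pair \emph{far}. Put $K=e^{dt^2/12}$ and call $\theta$ \emph{light} if $|S(\theta)|\le K$. By Markov's inequality, $\theta$ fails to be light with probability at most $N/K$.

Write $\theta=y+g$, where $y$ is uniform on a fundamental cell and $g$ is an independent centered Gaussian vector with covariance $(t/d)I$. For fixed $y$, let $\pi_\lambda$ be the probability that $\theta$ is light and $\lambda\in S(\theta)$. Let $\pi_{\lambda\mu}$ be the probability that, in addition, $\mu\in S(\theta)$. Define
\[
\varphi_\lambda\triangleq\Big(\frac e{1+t}\Big)^{d/2}\exp\Big(-\frac{d\|\lambda-y\|^2}{2(1+t)}\Big).
\]
Then
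\[
\sum_\lambda\pi_\lambda\le K,\qquad\sum_\mu\pi_{\lambda\mu}\le K\pi_\lambda,\qquad
\E\sum_\lambda\pi_\lambda\le N,\qquad\E\sum_\lambda\varphi_\lambda\le2\sqrt d\,N .
\]
The last bound uses $(2\pi e/d)^{d/2}\le2\sqrt d\vol\Delta$, which follows from Stirling's formula.

Consider a far pair with midpoint $c$, and put $s=\|\lambda-\mu\|^2/4\ge(1+t)/2$. If both points belong to $S(\theta)$, then $\|\theta-c\|^2\le1-s$. A Gaussian integration therefore gives
\begin{align*}
\pi_{\lambda\mu}&\le\E_g\exp\frac{d(1-s-\|\theta-c\|^2)}{1-t}
=\Big(\frac{1-t}{1+t}\Big)^{d/2}\exp\Big(\frac{d(1-s)}{1-t}-\frac{d\|y-c\|^2}{1+t}\Big)\\
&=\varphi_\lambda\varphi_\mu\,(1-t^2)^{d/2}\exp\Big[d\Big(\frac{1-s}{1-t}+\frac s{1+t}-1\Big)\Big]\le K^{-6}\varphi_\lambda\varphi_\mu .
\end{align*}
The last step holds because the exponent in brackets vanishes at $s=(1+t)/2$ and decreases in $s$.

Call $\lambda$ \emph{weak} if $\pi_\lambda<K^{-2}\varphi_\lambda$. The sum of $\pi_{\lambda\mu}$ over pairs with a weak member is at most $2K^{-1}\sum\varphi_\lambda$. The sum over the remaining far pairs is at most $K^{-2}(\sum\pi_\lambda)^2\le K^{-1}\sum\pi_\lambda$. After averaging over $y$ and adding the case that $\theta$ is not light, the total is at most $(4\sqrt d+2)N/K$.
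\end{IEEEproof}

\section{The optimal error}

The main results are a lower bound and a matching construction, given in Theorems~\ref{th:lower} and~\ref{th:random}.

\begin{theorem}\label{th:lower}
Fix $u>0$ and $\gamma>0$. Let $X_d\subset\R^d$ be sampling sets with $u(X_d)\le u$. Suppose that either
\begin{itemize}
\item[(a)] $X_d$ is a union of $M_d$ translates of a lattice, with $\log M_d=o(d)$, or
\item[(b)] $\log B(X_d)=o(d^{1/3})$.
\end{itemize}
Then
\[
\liminf_{d\to\infty}\eps(X_d,\gamma)\ge\eps_*(u,\gamma).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Choice of model.}
In case (a), use Lemma~\ref{lem:model}(i). In case (b), use Lemma~\ref{lem:model}(ii) with $P$ sufficiently large along a sequence attaining the lower limit in \eqref{eq:defs}. Then delete the rows with $t_m\notin Q$. By \eqref{eq:approx}, this subtracts from $T_{S(\theta)}$ a positive semidefinite matrix with diagonal $o(1)$. It therefore preserves the upper bound $B=B(X_d)$ and changes $\hat\eps$ by $o(1)$.

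In both cases the model has a finite number $M$ of rows, with $\kappa\le M/N\le u+o(1)$ and $\hat\eps\le\eps(X_d,\gamma)+o(1)$. Since $\eps_*$ is continuous in $u$, we may enlarge $u$ slightly and assume that $\kappa\le M/N\le u$. It remains to prove that $\liminf\hat\eps\ge\eps_*$.

\emph{Step 2: Choice of parameters.}
In case (b), take $d\rho^2=24\log(Bd)$ and $\delta=2\rho$. Then $\eta=(Bd)^{-3}$ and $\tau=10d\rho^3\to0$. In this case every $z$ is called \emph{regular}.

In case (a), $T_{S(\theta)}$ has rank at most $M$, so $\hat\eps\ge1-M/N$. We may therefore assume that $N\le M/(1-\eps_*)$. Take
\[
t=d^{-1/5}+\sqrt{24\log M/d},\qquad d\rho^2=8\log(1/t),\qquad\delta=5t .
\]
Then $\eta=t\to0$, $\tau\to0$, and $\rho\le t$ for large $d$. Call $z$ \emph{regular} if no two points of $\Gamma$ within distance $1+\rho$ of $z$ are at squared distance $(2+2t)(1+\rho)^2$ or more. Lemma~\ref{lem:far}, rescaled to radius $1+\rho$, gives
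\[
\Prob(z\text{ is irregular})\le6\sqrt d\,Ne^{d\rho-dt^2/12}\to0,
\]
because $d\rho\le\sqrt{2d\log d}$ and $dt^2/12\ge d^{3/5}/12+2\log M$.

In case (a), no frequency is lost on $\cG$ when $z$ is regular. To see this, let $\mu\in S'$. If $\|\mu-z\|\le1-\rho$, then $\mu\in S$. Otherwise
\[
2(\mu-z)\cdot(\lambda-z)\ge1+(1-\rho)^2-(2+2t)(1+\rho)^2\ge-10t,
\]
so $(\mu-z)\cdot n\ge-\delta$, and $\mu\in S$ by Lemma~\ref{lem:coupling}.

\emph{Step 3: A test matrix.}
Put
\[
R\triangleq(I+\gamma G_S)^{-1},\qquad R'\triangleq(I+\gamma G_{S'})^{-1},\qquad R^\circ\triangleq(I+\gamma G_{S\setminus\{\lambda\}})^{-1}.
\]
Choose an orthonormal eigenbasis of $\bar G$, measurably in $z$, with eigenvalues $g_1,\dots,g_M$. Let $r_1,\dots,r_M$ be the diagonal entries of $\E[R'\mid z]$ in this basis. Jensen's inequality gives $1/(1+\gamma g_k)\le r_k\le1$. For irregular $z$, redefine all $r_k$ to be $1$.

Let $Y$ be diagonal in this basis, with entries $(1-r_k)/(g_kr_k)$. Here and below, $0/0$ is read as $0$. Then $Y$ depends only on $z$, and $0\preceq Y\preceq\gamma I$. Define
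\[
H\triangleq\frac1N\,\E\sum_k\frac{(1-r_k)^2}{g_kr_k}\le\gamma u .
\]
By the choice of $Y$ and by \eqref{eq:indep}, $H$ has the two expressions
\begin{equation}\label{eq:twoH}
H=\frac1N\,\E\tr\big[Y(I-R')\big]=\E^*\ip{Yv_\lambda}{R'Yv_\lambda}.
\end{equation}

We claim that
\begin{equation}\label{eq:cavity}
\E^*\ip{Yv_\lambda}{R^\circ Yv_\lambda}\le H+o(1).
\end{equation}
The complement of $\cG$ contributes at most $4\eta\gamma^2u$ to the left side. In case (a), on $\cG$ either $Y=0$, or $S'\subseteq S\setminus\{\lambda\}$ and hence $R^\circ\preceq R'$. This proves the claim in that case.

In case (b), let $c=\gamma V_{S'}^*R'Yv_\lambda$ be the minimizer in \eqref{eq:ridge} for $V_{S'}$ and $Yv_\lambda$, and let $c_L$ be its part on $L$. On $\cG$, the vector $c-c_L$ is supported in $S\setminus\{\lambda\}$. By \eqref{eq:ridge} and the triangle inequality,
\[
\ip{Yv_\lambda}{R^\circ Yv_\lambda}^{1/2}\le\ip{Yv_\lambda}{R'Yv_\lambda}^{1/2}+\sqrt B\,\|c_L\| .
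\]
Lemma~\ref{lem:cap} with $Z=\gamma R'Y$ gives $B\,\E^*[1_\cG\|c_L\|^2]\le\eta B^2u\gamma^4\to0$, and \eqref{eq:cavity} follows.

\emph{Step 4: An upper bound on $H$.}
Let $q=\gamma\ip{v_\lambda}{R^\circ v_\lambda}$. The matrix inversion lemma shows that $Rv_\lambda=R^\circ v_\lambda/(1+q)$, and that $1/(1+q)$ is the diagonal entry of $(I+\gamma T_S)^{-1}$ at $\lambda$. Therefore
\[
\E^*\frac1{1+q}=\hat\eps,\qquad\E^*\frac q{(1+q)^2}\le\hat\eps(1-\hat\eps),
\]
the latter by concavity of $x(1-x)$. Under $\Prob$ we have $R\preceq R'$. Using \eqref{eq:twoH} and $I-R=\gamma RG_S$, we obtain
\[
H\le\frac1N\,\E\tr\big[Y(I-R)\big]=\E^*\frac{\gamma\ip{Yv_\lambda}{R^\circ v_\lambda}}{1+q}
\le\E^*\Big[\frac{\sqrt q}{1+q}\sqrt{\gamma\ip{Yv_\lambda}{R^\circ Yv_\lambda}}\Big].
\]
The Cauchy--Schwarz inequality and \eqref{eq:cavity} now give $H^2\le\gamma\hat\eps(1-\hat\eps)(H+o(1))$. Thus
\begin{equation}\label{eq:Hupper}
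H\le\gamma\hat\eps(1-\hat\eps)+o(1).
\end{equation}

\emph{Step 5: A lower bound on $H$.}
Put $\nu=N^{-1}\E\sum_k(1-r_k)$. We have $\tr(I-R)=|S|-\tr(I+\gamma T_S)^{-1}$ and, under $\Prob$, $\tr(R'-R)\le|S\setminus S'|$. Hence \eqref{eq:deficit} gives
\[
\nu\ge1-\hat\eps-\tau-u\,\Prob(z\text{ is irregular})=1-\hat\eps-o(1).
\]
The function $\psi(r)=(1-r)/\sqrt r$ is convex, with $\psi(1)=0$. Moreover, $M/N\le u$ and $N^{-1}\E\sum_kg_k=\kappa\le u$. The Cauchy--Schwarz and Jensen inequalities yield
\[
\sqrt{uH}\ge\frac1N\,\E\sum_k\psi(r_k)\ge u\,\psi\Big(1-\frac\nu u\Big),
\]
that is, $\nu^2\le(u-\nu)H$.

Together with \eqref{eq:Hupper}, this shows that every limit point $\eps$ of $\hat\eps$ satisfies
\[
(1-\eps)^2\le(u-1+\eps)\,\gamma\eps(1-\eps).
\]
Either $\eps=1$, or $1-\eps\le\gamma\eps(u-1+\eps)$. By \eqref{eq:fixed}, $\eps\ge\eps_*$ in both cases.
\end{IEEEproof}

The matching construction follows the pattern of \cite{nordio}, and its proof uses the quadratic-form method of Bai and Zhou \cite{bai}. A \emph{random lattice} is one drawn from the invariant probability measure on lattices of a given covolume. Two known facts are needed.
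\begin{itemize}
\item By Siegel's formula \cite{siegel}, the expected sum of an integrable function over the nonzero points of a random lattice equals its integral divided by the covolume.
\item By a theorem of Ordentlich, Regev, and Weiss \cite{orw}, if a convex body has $d^{3+\sigma}$ times the covolume, for a fixed $\sigma>0$, then with probability tending to $1$ every translate of it contains at most $2d^{3+\sigma}$ lattice points.
\end{itemize}

\begin{theorem}\label{th:random}
Fix $u>0$. Let $\Gamma$ be a random lattice of covolume $d^{-4}\vol\Delta$, and let $\Lambda$ be its dual scaled by $2\pi$. Let $X_d$ be the union of $\lfloor ud^4\rfloor$ independent, uniformly distributed translates of $\Lambda$. Then $u(X_d)\le u$, and $B(X_d)\le2ud^4$ with probability tending to $1$. For every $\gamma>0$,
\[
\eps(X_d,\gamma)\to\eps_*(u,\gamma)\quad\text{in probability.}
\]
Theorem~\ref{th:lower} is therefore tight under each of the assumptions (a) and (b).
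\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:model}(i) with $N=d^4$ and $M=\lfloor uN\rfloor$. The bound on $B(X_d)$ follows from $\|T_{S(\theta)}\|\le u|S(\theta)|$ and \cite{orw}.

Write $S=S(\theta)$ and $\omega_\lambda=\lambda-\theta$. By Siegel's formula, the expected sum of $F(\omega_\lambda,\omega_\mu)$ over distinct $\lambda,\mu\in S$ is $N^2$ times the mean of $F$ on $\Delta\times\Delta$. Hence $|S|$ has mean $N$ and variance $N$, and
\[
\E\,\Theta^2\le N+N^2/d,\qquad\text{where}\quad\Theta^2\triangleq\sum_{\lambda,\mu\in S}(\omega_\lambda\cdot\omega_\mu)^2 .
\]
Also, with probability at least $1-N2^{-d}$, every nonzero $k\in\Gamma$ has $\|k\|\ge1/2$.

Let $n_k$ be the number of pairs in $S$ with difference $k\ne0$. Each such pair satisfies $(\omega_\lambda\cdot k)^2+(\omega_\mu\cdot k)^2\ge\|k\|^4/2$, while $\sum_{\lambda\in S}(\omega_\lambda\cdot k)^2\le\Theta\|k\|^2$. Thus $n_k\le4\Theta/\|k\|^2$. It follows that $|S|/N\to1$ and $\max_{k\ne0}n_k/N\to0$ in probability. Fix a sequence of pairs $(\Gamma,\theta)$ along which these two limits hold.

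Now $T_S=\sum_mb_mb_m^*$, where the vectors $b_m=N^{-1/2}(e^{-\ii\lambda\cdot x_m})_{\lambda\in S}$ are independent. For a fixed matrix $W$ with $\|W\|\le1$, orthogonality of characters shows that $\ip{b_m}{Wb_m}$ has mean $\tr W/N$ and variance
\[
\frac1{N^2}\sum_{k\ne0}\Big|\sum_{\lambda-\mu=k}W_{\lambda\mu}\Big|^2\le\frac{|S|\max_{k\ne0}n_k}{N^2}\to0 .
\]
Let $U=N^{-1}\tr(I+\gamma T_S)^{-1}$, and let $W_m$ be the same inverse matrix with the $m$th term of $T_S$ omitted. Since $|U-\tr W_m/N|\le1/N$, the Efron--Stein inequality bounds the variance of $U$ by $M/N^2$. Hence $s_m\triangleq\ip{b_m}{W_mb_m}$ differs from $\E U$ by $o(1)$ in mean square.

Taking expectations in the identity
\[
\frac{|S|}N-U=\frac1N\sum_m\frac{\gamma s_m}{1+\gamma s_m}
\]
gives $1-\E U=u\gamma\E U/(1+\gamma\E U)+o(1)$. The limiting equation is \eqref{eq:fixed}, so $U\to\eps_*$ in probability, jointly in $\Gamma$, $\theta$, and the translates. Since $U\le|S|/N$ is bounded in mean square, the convergence also holds in mean. Finally, $\eps(X_d,\gamma)$ is the average of $U$ over $\theta$.
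\end{IEEEproof}

\section{The frame bounds}

Landau's theorem \cite{landau} states that stable sampling requires $u\ge1$. In one dimension, $u=1$ is possible with $A=B=1$. In high dimensions, the coupling of Sec.~\ref{sec:shift} gives a stronger condition, analogous to the Alon--Boppana bound for graphs \cite{nilli}. The separation assumed below is small compared with the typical distance between neighboring samples, which is of order $d$.

\begin{theorem}\label{th:frame}
Fix $0<A\le B<\infty$. Suppose that, along a sequence of dimensions $d\to\infty$, there are sampling sets $X_d$ with $u(X_d)\to u$, $A(X_d)\ge A$, and $B(X_d)\le B$. Suppose also that their minimum distances $s_d$ satisfy $s_d/d^{5/6}\to\infty$. Then
\begin{equation}\label{eq:edges}
1+\sqrt A\le\sqrt u\le\sqrt B-1,\qquad\text{and hence}\qquad
\frac BA\ge\Big(\frac{\sqrt u+1}{\sqrt u-1}\Big)^2 .
\end{equation}
\end{theorem}

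\begin{IEEEproof}
Choose $\rho$ such that $d\rho^2\to\infty$, $d\rho^3\to0$, and $\rho s_d/\sqrt d\to\infty$, and put $\delta=2\rho$. Then $\eta\to0$ and $\tau\to0$. Use the model of Lemma~\ref{lem:model}(ii), keeping all rows. For each $d$, take $P$ sufficiently large along a sequence attaining the upper limit in \eqref{eq:defs}. Let $\Pi$ be the projection onto the rows with $t_m\in Q$. By \eqref{eq:approx},
\[
\kappa\to u,\qquad\tr\Pi=(u+o(1))N,\qquad\E\tr[(I-\Pi)\bar G]=o(N).
\]

We first show that, in the Hilbert--Schmidt norm,
\begin{equation}\label{eq:white}
\E\|\bar G-\Pi\|_{\rm HS}^2=o(N).
\end{equation}
Since $\|\bar G-\Pi\bar G\Pi\|_{\rm HS}^2\le2B\tr[(I-\Pi)\bar G]$, only rows and columns with $t_m\in Q$ need be considered. Let $K$ be the covariance function of the process, and let $j(x)=\E e^{\ii\xi\cdot x}$. We have $\E\bar G_{mm}=N|a_m|^2$, and Parseval's identity in $z$ gives
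\[
\E|\bar G_{ml}|^2=N^2|a_m|^2|a_l|^2\sum_{p\in rP\Z^d}(Kj)^2(x_m-x_l+p).
\]
There are three kinds of terms.
\begin{itemize}
\item The terms with $m=l$ and $p=0$, combined with those arising from $\Pi$, contribute $\sum_{t_m\in Q}(1-N|a_m|^2)^2=o(N)$.
\item For $p\ne0$, the argument of $K$ has norm at least the distance from $x_m$ to the boundary of $rQ$. Since $K(x)^2=O((1+\|x\|)^{-d-1})$ for fixed $d$, these terms sum to $o(N)$ as $P\to\infty$.
\item For $m\ne l$ and $p=0$, apply \eqref{eq:frame} to $t\mapsto K(x_m-rt)$ to obtain $\sum_lK(x_m-x_l)^2\le Br^{-d}$. The density of a coordinate of a uniform unit vector has total variation at most $\sqrt d$, so $|j(x)|\le\sqrt d/(\rho\|x\|)$. These terms therefore sum to $O(Nd/(\rho s_d)^2)=o(N)$.
\end{itemize}
This proves \eqref{eq:white}.

Fix $b>0$ outside $[A,B]$. Put $\sigma=1$ if $b<A$ and $\sigma=-1$ if $b>B$. The matrices
\[
W\triangleq\sigma(T_S-bI)^{-1},\qquad W'\triangleq\sigma(T_{S'}-bI)^{-1}
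\]
are positive definite. They and their inverses are bounded uniformly in $d$. Let $\chi=\E\tr W/N$ and $F=V_{S'}W'V_{S'}^*$. The operator $F$ is bounded, has rank at most $|S'|$, and is dominated by a constant times $G_{S'}$. Its trace is $\sigma|S'|+b\tr W'$. By \eqref{eq:indep}, \eqref{eq:white}, \eqref{eq:deficit}, and eigenvalue interlacing,
\begin{equation}\label{eq:F}
\E^*\ip{v_\lambda}{Fv_\lambda}=\frac1N\,\E\tr F+o(1)=\sigma+b\chi+o(1).
\end{equation}

On $\cG$, consider the coefficient vector that equals $1$ at $\lambda$ and $-c$ on $S'$, where
\[
c=(T_{S'}-bI)^{-1}V_{S'}^*v_\lambda=V_{S'}^*(G_{S'}-bI)^{-1}v_\lambda .
\]
The quadratic form $\sigma(T_{S'\cup\{\lambda\}}-bI)$ takes the value $\sigma(\kappa-b)-\ip{v_\lambda}{Fv_\lambda}$ on this vector. Deleting the lost coordinates changes the value by $O(\|c_L\|)$, which has mean $o(1)$ by Lemma~\ref{lem:cap}. The remaining vector is supported in $S$ and equals $1$ at $\lambda$, so its value is at least $1/W_{\lambda\lambda}$.

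All these quantities are bounded, so the complement of $\cG$ is negligible. Jensen's inequality and \eqref{eq:F} give
\[
\frac1\chi\le\E^*\frac1{W_{\lambda\lambda}}\le\sigma(u-b-1)-b\chi+o(1).
\]
Since $1/\chi+b\chi\ge2\sqrt b$, we conclude that $\sigma(u-b-1)\ge2\sqrt b$. For $b<A$ this reads $u\ge(1+\sqrt b)^2$. For $b>B\ge1$ it reads $u\le(\sqrt b-1)^2$. Letting $b\to A$ and $b\to B$ proves \eqref{eq:edges}.
\end{IEEEproof}

Sets as in Theorem~\ref{th:frame} exist at rates arbitrarily close to $1$. Siegel's formula provides a lattice with minimum distance of order $d$ whose dual packs $\Delta$. For any $u_0>1$, \cite[Th.~1.2]{bownik} extracts from this lattice a subset of rate at most $u_0$, with frame bounds that depend only on $u_0$.

The ratio in \eqref{eq:edges} is the one that the method of Batson, Spielman, and Srivastava \cite{bss} guarantees when the samples may be weighted \cite{lp}. Theorem~\ref{th:frame} does not cover weighted samples, and we have not shown that the ratio is attained without weights.

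\section{Numerical results}

Table~\ref{tab:values} evaluates the closed forms \eqref{eq:eps0} and \eqref{eq:mp}. Well below the Landau rate, aliasing dominates and the two values are close. Both tend to the noiseless bound of \cite{agrell} as $\gamma\to\infty$.

At the Landau rate, $\eps_*\sim\gamma^{-1/2}$ whereas $\eps_0\sim\gamma^{-1}$. A small target error then requires about twice the SNR, measured in decibels. Above the Landau rate, $\eps_*\sim1/((u-1)\gamma)$ whereas $\eps_0\sim1/(u\gamma)$. In the high-dimensional limit, only the samples in excess of the Landau rate contribute to averaging out weak noise.

\begin{table}[h]
\centering
\caption{The elementary bound $\eps_0$ and the high-dimensional optimum $\eps_*$ of Theorems~\ref{th:lower} and~\ref{th:random}.}
\label{tab:values}
\begin{tabular}{c|cc|cc|cc}
\hline
&\multicolumn{2}{c|}{$u=1/2$}&\multicolumn{2}{c|}{$u=1$}&\multicolumn{2}{c}{$u=2$}\\
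SNR&$\eps_0$&$\eps_*$&$\eps_0$&$\eps_*$&$\eps_0$&$\eps_*$\\
\hline\hline
10 dB&0.5455&0.5742&0.0909&0.270&0.0476&0.0844\\
20 dB&0.5050&0.5096&0.00990&0.0951&0.00498&0.00981\\
30 dB&0.5005&0.5010&0.000999&0.0311&0.000500&0.000998\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

In low dimensions, the best sampling lattices for an isotropic spectrum are governed by sphere packing and covering \cite{agrell}. In high dimensions, at any fixed rate and SNR, a random multicoset pattern is asymptotically as good as any union of $e^{o(d)}$ lattice translates. It is also as good as any set with upper frame bound $\exp(o(d^{1/3}))$. The common limit is the Marchenko--Pastur value \eqref{eq:mp}.

The two assumptions in Theorem~\ref{th:lower} serve only to control the lost frequencies in \eqref{eq:cavity}. Whether the theorem holds with neither of them remains open. A counterexample would have to combine an upper frame bound of at least $\exp(cd^{1/3})$, for some $c>0$, with either exponentially many cosets or no periodicity at all.

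\end{document}
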